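\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbf I}
\newcommand{\N}{\mathcal N}
\newcommand{\W}{\mathsf W_2}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Fi}{\mathsf F}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{The cost of one sample from a noisy score:\\ a sharp threshold and the optimality of DDPM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Denoising diffusion probabilistic models (DDPMs) tolerate centered noise in the evaluations of the score. We ask how much noise \emph{any} algorithm can tolerate. Suppose that the target on $\R^D$ has second moment at most $D$ and that each evaluation carries Gaussian noise of variance $\sigma^2$ per coordinate. We show that one sample costs $\sigma^2(\log D+O(1))$ evaluations, up to a discretization cost that does not depend on $\sigma$. Below this threshold, the total variation error of every adaptive sampler tends to one. Above it, a DDPM that uses the oracle noise as its Brownian increments succeeds. At high accuracy $\eps$, the threshold is asymptotic to $\sigma^2\log(D/\eps)$. In Wasserstein distance, log-concave targets have the same threshold $\sigma^2\log D$, and for Gaussian targets we find the exact minimax error below it. For non-Gaussian noise, $\sigma^2$ is replaced by the inverse Fisher information of the noise.
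\end{abstract}

\section{Introduction}

We consider the task of drawing one random vector from a distribution $P^*$ on $\R^D$ that is accessible only through the scores of its Gaussian smoothings. This is the task that a DDPM \cite{HJA20} performs after training. Arsenyan, Vardanyan and Dalalyan \cite{AVD25} proposed to study it when each evaluation of the score is corrupted by fresh centered noise, due for instance to transmission or compression. They proved that noise of standard deviation $\sigma$ contributes a term of order $\sigma\sqrt{Dh}$ to the Wasserstein error of a DDPM with step size $h$. Any noise level can thus be offset by taking enough steps. In their experiments, the shape of the noise played almost no role, and the images deteriorated abruptly once $\sigma$ was large.

These findings concern one algorithm, but they suggest a question about the oracle itself. A noisy evaluation contains a finite amount of information about $P^*$. A sample from $P^*$ also contains information about $P^*$, and the sampler must have obtained it from the oracle. \emph{How many noisy evaluations does one sample cost, and how many of them does the DDPM waste?} A competing algorithm may choose its query points and times adaptively. It could, for example, query only at small times, where the data are least blurred.

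We show that no such strategy helps in the worst case. The cost is $\sigma^2\log D$, with leading constant one, and a DDPM with reduced injected noise wastes only $O(\sigma^2)$ evaluations beyond its usual number of steps.

\paragraph{Contributions.} Our results are the following.
\begin{itemize}
\item The minimax total variation error has a cutoff at $K=\sigma^2\log D$ queries, with a window of width $O(\sigma^2)$. For small $\eps$, the cost of the noise is $\sigma^2\{\log(D/\eps)+O(\log\log(D/\eps))\}$ (Theorem~\ref{th:tv}).
\item The same threshold governs the Wasserstein error over a class containing the log-concave targets. With a fraction $\kappa\le1$ of the required budget, the minimax error over Gaussian targets is asymptotic to $\sqrt D\,(1-\sqrt\kappa)/(1+\sqrt\kappa)$. On the hardest targets, every optimal sampler must spread its queries over time as the DDPM does (Theorem~\ref{th:w}).
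\item For optimal samplers, the shape of the noise matters through its Fisher information. At equal variance, Laplace and Student-$t_3$ noises cost half as much as Gaussian noise (Theorem~\ref{th:shape}).
\end{itemize}

\paragraph{Related work}
Upper bounds for diffusion samplers with randomized scores appear in \cite{AVD25,VD26}. Lower bounds for diffusion sampling have dealt with deterministic score errors \cite{XP26,CCC26,WZ26,GMRR26} and with finite-bit answers \cite{Liu26}. Stochastic gradients of the unsmoothed potential are studied in \cite{CBL22,CCDR26,OW26}. To our knowledge, the minimax cost of random noise in a diffusion score has not been determined before. Section~\ref{sec:prior} gives a detailed comparison and lists the techniques that we borrow.

\paragraph{Notation}
We write $\gamma^D=\N(0,\I_D)$. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm, and $\|\cdot\|_F$ the Frobenius norm. The total variation distance, the Kullback--Leibler divergence and the Wasserstein-2 distance are $\TV$, $\KL$ and $\W$. When their arguments are random vectors, we mean the laws of these vectors. The letter $C$ stands for universal constants that may change from line to line.

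\section{Problem statement and conditions}

\subsection{Samplers with access to a noisy score}

Let $(X,\xi)\sim P^*\otimes\gamma^D$, $\alpha_t=e^{-t}$ and $\beta_t^2=1-\alpha_t^2$. Denote by $P^*_t$ the law of $\alpha_tX+\beta_t\xi$ and by $s(t,\cdot)$ the gradient of its log-density. A query $(t,x)\in(0,\infty)\times\R^D$ is answered by
\begin{equation}\label{eq:oracle}
\widetilde s(t,x)=s(t,x)+\sigma\zeta ,
\end{equation}
where $\zeta$ is independent of the past. This is Example~1 of \cite{AVD25} with an unbiased estimator. Except in Theorem~\ref{th:shape}, we take $\zeta\sim\gamma^D$.

A \emph{sampler with budget $K$} is any measurable randomized procedure that makes at most $K$ queries and returns a vector $Z\in\R^D$. Each query may depend on all previous answers. The sampler knows $\sigma$ and the law of $\zeta$, and its computations are unrestricted.

\subsection{Classes of targets and minimax errors}

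As in \cite{AVD25}, all targets satisfy $\E\|X\|^2\le D$. We assume $D\ge2$. Let $\mathcal P_d$ be the set of such targets that are supported on an unknown linear subspace of dimension $d\le D$. The choice $d=D$ imposes no further condition. Since $P^*$ may be singular, total variation is measured after the usual early stopping at a time $\delta\in(0,1/3]$:
\[
\mathcal R_{\TV}(K)=\inf_{\text{samplers with budget }K}\ \sup_{P^*\in\mathcal P_d}\TV(Z,P^*_\delta).
\]
We write $K_{\TV}(\eps)$ for the least budget with which some sampler makes this supremum at most $\eps$.

For the Wasserstein distance, we use a form of the conditional variance condition of \cite{AVD25}.

\begin{assumption}\label{ass}
We have $\E\|X\|^4\le BD^2$. Moreover, there is a nonincreasing function $\psi\ge0$ with $\int_0^\infty\psi\le B$ such that, for all $r>0$ and $y\in\R^D$,
\[
\Var(X\mid X+r^{-1/2}\xi=y)\preccurlyeq\{r^{-1}+\psi(r)\}\,\I_D .
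\]
\end{assumption}

Let $\mathcal W_B$ be the set of targets satisfying this assumption, where $B\ge3$, and let $\mathcal G\subset\mathcal W_B$ be the set of Gaussian targets, possibly degenerate. By the Brascamp--Lieb inequality and Borell's lemma, all log-concave targets belong to $\mathcal W_B$ for a universal $B$, with $\psi=0$. The convolutions of \cite[Section~4.1]{AVD25} satisfy the variance condition with $\psi(r)=bM^2/(r+M)^2$. For a class $\mathcal C$, we set
\[
\mathcal R_{\mathsf W}(K,\mathcal C)=\inf_{\text{samplers with budget }K}\ \sup_{P^*\in\mathcal C}D^{-1/2}\,\W(Z,P^*).
\]

\section{Noise and information: preliminary considerations}

\subsection{Signal-to-noise coordinates}

Let $Y_r=rX+B_r$, where $(B_r)$ is a Brownian motion independent of $X$, and set
\begin{equation}\label{eq:m}
m(r,y)=\E[X\mid Y_r=y]=\nabla_y\log\int e^{y^{\mathsf T}x-r\|x\|^2/2}\,P^*(\mathrm dx).
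\end{equation}
For $r=\alpha_t^2/\beta_t^2$ and $y=\alpha_tx/\beta_t^2$, Tweedie's formula reads $m(r,y)=\{x+\beta_t^2s(t,x)\}/\alpha_t$. Since $\beta_t^4/\alpha_t^2=1/(r(1+r))$, the oracle \eqref{eq:oracle} is equivalent to one that answers $(r,y)$ by
\begin{equation}\label{eq:oracle2}
m(r,y)+\frac{\sigma\zeta}{\sqrt{r(1+r)}} .
\end{equation}
On the grid $r_k=r_0(1+h)^k$, the DDPM with exact scores takes the form
\begin{equation}\label{eq:ddpm}
Z_{k+1}=Z_k+hr_k\,m(r_k,Z_k)+\sqrt{hr_k}\,\xi_{k+1},\qquad \xi_{k+1}\overset{\text{iid}}\sim\gamma^D .
\end{equation}

\subsection{Using the oracle noise as Brownian increments}

Recursion \eqref{eq:ddpm} needs Gaussian noise, and the oracle can supply it. For $\tau>0$, define $\widehat m(r,y;\tau)$ as follows. Average $n=\lceil\tau\sigma^2\rceil$ answers at $(r,y)$, and add an independent centered Gaussian vector with covariance $(\tau^{-1}-\sigma^2/n)\,\I_D/(r(1+r))$. The result has law $\N\big(m(r,y),\I_D/(\tau r(1+r))\big)$.

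\begin{algorithm}[ht]
\caption{DDPM driven by the oracle noise}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $r_0>0$, $h\in(0,1]$, $N\in\mathbb N$, and the grid $r_k=r_0(1+h)^k$
\STATE Draw $Y'\sim\N(0,r_0\I_D)$ and set $Z_0=r_0\,\widehat m\big(r_0,Y';1/(1+r_0)\big)$
\FOR{$k=0$ \TO $N-1$}
\STATE Set $Z_{k+1}=Z_k+hr_k\,\widehat m\big(r_k,Z_k;h/(1+r_k)\big)$
\ENDFOR
\STATE \textbf{Output} $Z_N/r_N$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:count}
The iterates of Algorithm~\ref{alg} have the law of \eqref{eq:ddpm} started from $Z_0=r_0m(r_0,Y')+\sqrt{r_0}\,\xi_0$, where $\xi_0\sim\gamma^D$. The number of queries is at most
\begin{equation}\label{eq:count}
\sigma^2\{1+(1+h)\log(1+1/r_0)\}+N+1 .
\end{equation}
\end{proposition}

\begin{proof}
The first claim follows from the law of $\widehat m$. For the second, the inequality $\log x\ge1-1/x$ gives
$\log\frac{1+1/r_k}{1+1/r_{k+1}}\ge\frac{h}{(1+h)(1+r_k)}$, and the left-hand sides telescope.
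\end{proof}

The first line of the algorithm corrects the initial mean. This makes the initialization error of order $r_0D$ instead of $\sqrt{r_0D}$, which is needed for the sharp dependence on $\eps$.

\subsection{One unit of information per query}\label{sec:info}

Fix $d_0\le D$ and $\lambda_1\ge\dots\ge\lambda_{d_0+1}\ge1$. Let $P_\theta$ be the law under which the first $d_0$ coordinates are independent $\N(\theta_i,\lambda_i)$ and the others vanish. For this target,
\begin{equation}\label{eq:gauss}
m_i(r,y)=\frac{\theta_i+\lambda_iy_i}{1+\lambda_ir}.
\end{equation}
A query thus carries the Fisher information $\sigma^{-2}r(1+r)/(1+\lambda_ir)^2$ about $\theta_i$, whatever $y$ is. A sample carries the information $1/\lambda_i$. Our lower bounds rest on the identity
\begin{equation}\label{eq:identity}
\int_1^\infty\frac{r(1+r)}{(1+\lambda r)^2}\rd\lambda=1\qquad\text{for every }r>0 .
\end{equation}
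The choice of $r$ moves information between scales, but does not change its total. To imitate a sample at all scales up to $D$, one should therefore need $\sigma^2\int_1^D\mathrm d\lambda/\lambda=\sigma^2\log D$ queries.

To make this precise, fix $u\in[0,1]$, which will account for early stopping. If a sampler queries at the (random) levels $r_1,\dots,r_K$, set
\[
v_i=\lambda_i+u,\qquad c_i=\frac{\lambda_i-\lambda_{i+1}}{v_i},\qquad I_i=\frac{v_i}{\sigma^2}\sum_{k=1}^K\frac{r_k(1+r_k)}{(1+\lambda_ir_k)^2}.
\]
The integrand in \eqref{eq:identity} decreases in $\lambda$, so each query adds at most $\sigma^{-2}$ to $\sum_ic_iI_i$. Hence
\begin{equation}\label{eq:budget}
\sum_{i=1}^{d_0}c_iI_i\le K/\sigma^2\qquad\text{on every run.}
\end{equation}
We also record that, for $\lambda\ge1$ and $e^{2t}=1+1/r$,
\begin{equation}\label{eq:local}
\frac{\lambda r(1+r)}{(1+\lambda r)^2}=\frac{\lambda e^{2t}}{(\lambda+e^{2t}-1)^2}\le\frac{\lambda}{e^{2t}}\wedge\frac{e^{2t}}{\lambda}\le1 .
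\end{equation}

\begin{lemma}\label{lem:info}
Let $\theta_i\sim\N(0,\rho_iv_i)$ be independent, with $\rho_i>0$, and let $Z$ be the output of any sampler run on $P_\theta$. For every $\mathcal A\subset\{1,\dots,d_0\}$ and $q,x>0$,
\[
\Prob\bigg(\sum_{i\in\mathcal A}c_i\frac{(Z_i-\theta_i)^2}{v_i}\le\frac1{q^2}\sum_{i\in\mathcal A}c_i\Big(2q-\frac1{\rho_i}-I_i\Big)-x\bigg)\le\exp\bigg(-\frac{q^2x^2}{16\sum_ic_i^2}\bigg).
\]
\end{lemma}

A sampler with too few queries therefore lands farther from $\theta$ than a true sample does.

\section{Main results: the threshold in various settings}

\subsection{Total variation distance}

\begin{theorem}\label{th:tv}
Let $\sigma>0$, $d\le D$ and $\delta\in(0,1/3]$.
\begin{itemize}
\item[(a)] For every $\eps\in(0,1)$, Algorithm~\ref{alg}, with its output multiplied by $e^{-\delta}$, achieves
\[
K_{\TV}(\eps)\le\sigma^2\{\log(D/\eps)+4\}+Cd\,\eps^{-2}\log^2\big(D/(\delta\eps)\big).
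\]
\item[(b)] For every $K$, even if only Gaussian targets are allowed,
\[
\mathcal R_{\TV}(K)\ge1-4\exp\Big\{-\frac1C\Big(De^{-K/\sigma^2}\wedge\frac{d}{\log^3D}\Big)\Big\}.
\]
\item[(c)] If $\eps\le1/2$ and $d\ge C\log^{17}(D/\eps)$, then
\[
K_{\TV}(\eps)\ge\sigma^2\{\log(D/\eps)-C\log\log(D/\eps)\}.
\]
\end{itemize}
\end{theorem}

\begin{remark}[Cutoff]
Let $D\to\infty$ with $d/\log^3D\to\infty$ and $\sigma^2\ge d\log^2(D/\delta)$. Write $K=\sigma^2(\log D+c_D)$. Claims (a) and (b) give
\[
\mathcal R_{\TV}(K)\to1\quad\text{if }c_D\to-\infty,\qquad\qquad\mathcal R_{\TV}(K)\to0\quad\text{if }c_D\to+\infty .
\]
\end{remark}

\begin{remark}[Conditions]
The lower bounds hold for every $\sigma$. The condition on $\sigma$ in the previous remark only makes the discretization cost fit in the window. For targets of polylogarithmic intrinsic dimension, a polylogarithmic $\sigma$ suffices. We have not optimized the discretization cost or the exponent $17$.
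\end{remark}

\begin{remark}[Origin of the logarithms]
The factor $\log D$ counts the scales allowed by the moment bound. A component of mass $\eps$ may have second moment $D/\eps$, which explains (c). Proving (c) is harder than proving (b), because the score of a mixture can be very sensitive where its components compete. The construction must keep queries in that region uninformative.
\end{remark}

\subsection{Wasserstein distance}

In the metric of \cite{AVD25}, the discretization cost is only logarithmic in $D$. The threshold therefore appears as soon as $\sigma\to\infty$, however slowly.

\begin{theorem}\label{th:w}
Fix $B\ge3$. In (b) and (c), $D\to\infty$ and $\sigma,K$ may depend on $D$.
\begin{itemize}
\item[(a)] Let $\eps\in(0,1/2]$. Algorithm~\ref{alg}, followed by a projection onto a ball, achieves $\mathcal R_{\mathsf W}(K,\mathcal W_B)\le6e^B\eps$ whenever
\[
K\ge(1+\eps)\,\sigma^2\{\log(D/\eps^4)+2\}+C\eps^{-1}\log(D/\eps).
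\]
\item[(b)] If $K/(\sigma^2\log D)\to\kappa\in(0,1]$, then
\[
\liminf\mathcal R_{\mathsf W}(K,\mathcal W_B)\ge\liminf\mathcal R_{\mathsf W}(K,\mathcal G)\ge\frac{1-\sqrt\kappa}{1+\sqrt\kappa}.
\]
If in addition $\sigma\to\infty$, then $\mathcal R_{\mathsf W}(K,\mathcal G)$ converges to the right-hand side.
\item[(c)] Consider samplers with budgets $K=O(\sigma^2\log D)$ such that $\sup_{\mathcal G}\W(Z,P^*)=o(\sqrt D)$. For every $\eta\in(0,1)$, there are targets in $\mathcal G$ on which the following holds with probability tending to one: for all $0\le a<b\le1$, at least $(b-a-\eta)\,\sigma^2\log D$ queries are made at times $t\in[\frac a2\log D,\frac b2\log D]$.
\end{itemize}
\end{theorem}

\begin{remark}[Optimality of the schedule]
When $\sigma\to\infty$, the normalized error on $\mathcal W_B$ vanishes for $\kappa>1$ and does not for $\kappa<1$. By (c), a successful sampler must make about $2\sigma^2$ queries per unit of time throughout $[0,\frac12\log D]$. This is the rate of Algorithm~\ref{alg}, and it exhausts the optimal budget.
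\end{remark}

\begin{remark}[Hardest targets]
The lower bound in (b) is attained by covariance eigenvalues $\lambda_i\propto1/i$. This is the decay of a planar field whose power spectrum is the inverse square of the frequency, a classical description of natural images \cite{Fie87}.
\end{remark}

\subsection{Non-Gaussian noise}

Assume now that the coordinates of $\zeta$ are independent and have a common absolutely continuous density $f$, with mean zero and variance one. Assume also that $\E(f'/f)^4(\zeta_1)<\infty$, and let $\Fi=\E(f'/f)^2(\zeta_1)$ be the Fisher information of $f$.

\begin{theorem}\label{th:shape}
Let $d=D$ and fix $f$, $\delta\in(0,1/3]$ and $\eps,\eta\in(0,1)$.
\begin{itemize}
\item[(a)] For every $D$, $\ \limsup_{\sigma\to\infty}K_{\TV}(\eps)/\sigma^2\le\{\log(D/\eps)+5\}/\Fi$.
\item[(b)] If $D\to\infty$ and $K\le(1-\eta)\,\sigma^2(\log D)/\Fi$, with $\sigma=\sigma_D$ arbitrary, then $\mathcal R_{\TV}(K)\to1$.
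\end{itemize}
\end{theorem}

\begin{remark}[Impact of the shape]
We have $\Fi\ge1$, with equality only for Gaussian noise. The standardized Laplace and Student-$t_3$ laws both have $\Fi=2$. This is consistent with the experiments of \cite{AVD25}: their sampler uses the answers linearly, whereas the gain in (a) comes from a nonlinear estimator.
\end{remark}

\section{Relation to prior work: extended discussion}\label{sec:prior}

Three lines of work are close to ours.

The first gives \textbf{upper bounds with randomized scores}. For a Gaussian target with largest variance $\lambda\ge1$, the bound of \cite{AVD25} needs of order $\lambda\sigma^2/\eps^2$ queries, up to logarithms, to guarantee $\W\le\eps\sqrt D$. The bounds of \cite{VD26} for the probability flow have the same dependence, and $\lambda$ can be of order $D$. Theorem~\ref{th:w} replaces this cost by $(1+\eps)\sigma^2\log D+O(\sigma^2\log(1/\eps))$ and shows that the leading term cannot be improved. On the other hand, these two papers allow biased and state-dependent noise of unknown law, which we do not.

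The second concerns \textbf{stochastic gradients}. Chatterji, Bartlett and Long \cite{CBL22} obtained lower bounds for sampling by comparing statistical experiments. Chen, Chewi, Daskalakis and Rakhlin \cite{CCDR26} showed that light-tailed gradient noise has an additive cost, polylogarithmic in $1/\eps$, and noted that their method should extend to diffusion models. Their cost scales with the squared norm of the noise, which is $D\sigma^2$ here. The fixed-dimensional case is treated in \cite{OW26}. Lower bounds for this oracle do not apply to \eqref{eq:oracle}, which gives access to all smoothing levels.

The third concerns \textbf{deterministic score errors}. With sufficiently accurate scores, the query complexity is $\widetilde\Theta(\sqrt D)$ \cite{XP26,CCC26,WZ26}. The closest results to our lower bounds are those of Giapitzakis, Moitra, Risteski and Rohatgi \cite{GMRR26} and \cite[Theorem~1.2(ii)]{CCC26}. They show that an adversarial $L^2$ error is necessarily amplified by the square root of a logarithm of the range of scales. That obstruction persists with unlimited queries. Ours limits how a finite budget can be shared between scales, and identity \eqref{eq:identity} gives its exact constant.

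Several of our tools are known. Reducing the injected noise to compensate for oracle noise was proposed for Langevin algorithms in \cite{AKW12,VZT16} and for quantized diffusion models in \cite{HLL23}. Lemma~\ref{lem:disc}(i) below is the usual stochastic localization argument \cite{EM22,BBDD24,Wai26}. Lemma~\ref{lem:disc}(ii) combines the squared recursion of \cite{AVD25} with the martingale property of the drift, as in \cite{Koi26}. Detecting an imitation of a sample through its risk as an estimator is also the basis of lower bounds for sample amplification \cite{AGH24}. Finally, we use the method of mixtures \cite{PKL04}, Le Cam's one-step estimator, and the integration by parts behind the van Trees inequality \cite{GL95}.

\section{Conclusion}

We have determined, with its constant, the number of queries that score noise imposes on any sampler, and shown that a DDPM attains it. We ran no experiments, and we do not claim that the cutoff explains the deterioration seen in \cite{AVD25}. In those experiments $K=1000$ and $\sigma^2\log D<200$, which suggests that reducing the injected noise is worth testing.

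Several questions remain open. We do not know whether the $\log\log$ term in Theorem~\ref{th:tv}(c) can be removed, or whether the curve in Theorem~\ref{th:w}(b) is exact for all log-concave targets. Our lower bounds also concern one sample and a fixed budget. Expected budgets and the amortized cost of many samples may behave differently.

{\small
\begin{thebibliography}{GMRR26}
\bibitem[AGH+24]{AGH24} B. Axelrod, S. Garg, Y. Han, V. Sharan, G. Valiant. On the statistical complexity of sample amplification. \emph{Ann. Statist.}, 2024.
\bibitem[AKW12]{AKW12} S. Ahn, A. Korattikara, M. Welling. Bayesian posterior sampling via stochastic gradient Fisher scoring. \emph{ICML}, 2012.
\bibitem[AVD25]{AVD25} V. Arsenyan, E. Vardanyan, A. Dalalyan. Assessing the quality of denoising diffusion models in Wasserstein distance: noisy score and optimal bounds. arXiv:2506.09681.
\bibitem[BBDD24]{BBDD24} J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. \emph{ICLR}, 2024.
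\bibitem[CBL22]{CBL22} N. Chatterji, P. Bartlett, P. Long. Oracle lower bounds for stochastic gradient sampling algorithms. \emph{Bernoulli}, 2022.
\bibitem[CCC+26]{CCC26} F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
\bibitem[CCDR26]{CCDR26} F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
\bibitem[EM22]{EM22} A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem[Fie87]{Fie87} D. Field. Relations between the statistics of natural images and the response properties of cortical cells. \emph{J. Opt. Soc. Am. A}, 1987.
\bibitem[GL95]{GL95} R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1995.
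\bibitem[GMRR26]{GMRR26} G. Giapitzakis, A. Moitra, A. Risteski, D. Rohatgi. Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617.
\bibitem[HJA20]{HJA20} J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.
\bibitem[HLL+23]{HLL23} Y. He, L. Liu, J. Liu, W. Wu, H. Zhou, B. Zhuang. PTQD: accurate post-training quantization for diffusion models. \emph{NeurIPS}, 2023.
\bibitem[Koi26]{Koi26} Y. Koike. Wasserstein bounds for denoising diffusion probabilistic models via the F\"ollmer process. arXiv:2605.18069.
\bibitem[Liu26]{Liu26} J. Liu. Smoothed score queries and the complexity of sampling. arXiv:2605.27769.
\bibitem[LM00]{LM00} B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 2000.
\bibitem[OW26]{OW26} W. Ou, X. Wang. Tight sampling complexity with stochastic gradient oracles in fixed dimensions. arXiv:2609.12590.
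\bibitem[PKL04]{PKL04} V. de la Pe\~na, M. Klass, T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Ann. Probab.}, 2004.
\bibitem[VD26]{VD26} E. Vardanyan, A. Dalalyan. Wasserstein guarantees for DDIM with randomized score estimators. arXiv:2612.49447.
\bibitem[Vil09]{Vil09} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem[VZT16]{VZT16} S. Vollmer, K. Zygalakis, Y. W. Teh. Exploration of the (non-)asymptotic bias and variance of stochastic gradient Langevin dynamics. \emph{JMLR}, 2016.
\bibitem[Wai26]{Wai26} M. Wainwright. Denoising growth complexity: data geometry and certified schedules for diffusion sampling. arXiv:2607.26285.
\bibitem[WZ26]{WZ26} S. Wang, X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.
\bibitem[XP26]{XP26} Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.
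\end{thebibliography}}

\appendix

\section{Proofs of the main results}

In the proofs about total variation, we set $u=e^{2\delta}-1\in(0,1)$ and multiply all outputs by $e^\delta$. The law to be imitated is then that of $X+\sqrt u\,\xi$, which we call the smoothed target. In the proofs about $\W$, we set $u=0$. In the lower bounds, we may assume that exactly $K$ queries are made.

We use \cite[Lemma~1]{LM00}: if the $g_i$ are independent $\N(0,1)$, $a\ne0$ has nonnegative entries and $U=\sum_ia_i(g_i^2-1)$, then
\begin{equation}\label{eq:lm}
\Prob\big(U\ge2\|a\|\sqrt x+2\|a\|_\infty x\big)\le e^{-x},\qquad\Prob\big(U\le-2\|a\|\sqrt x\big)\le e^{-x}.
\end{equation}
The next two lemmas, like Lemma~\ref{lem:info}, are proved in Appendix~\ref{app:lem}.

\begin{lemma}\label{lem:start}
In Algorithm~\ref{alg}, $\TV(Z_0,Y_{r_0})\le2r_0D$.
\end{lemma}

\begin{lemma}\label{lem:disc}
Let $(\bar Z_k)$ follow recursion \eqref{eq:ddpm}.
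\begin{itemize}
\item[(i)] If $P^*\in\mathcal P_d$ and $\bar Z_0$ has the law of $Y_{r_0}$, then $\KL(Y_{r_N}\|\bar Z_N)\le\frac12hd\{1+\log(r_N/r_0)\}$.
\item[(ii)] If $P^*\in\mathcal W_B$, then
$\W(\bar Z_N/r_N,P^*)\le e^B\{\W(\bar Z_0,Y_{r_0})/r_0+h\sqrt D\}+\sqrt{D/r_N}$.
\end{itemize}
\end{lemma}

\subsection{Proof of Theorem~\ref{th:tv}(a): the upper bound}

Take $r_0=\eps/(4D)$, $r_N=1/u$ and $H=\log(r_N/r_0)$. Let $N$ be the least integer for which $h=e^{H/N}-1$ is at most $\eps^2/(d(1+H))$. Since $u\ge2\delta$, we have $N+1\le Cd\eps^{-2}\log^2(D/(\delta\eps))$. By Lemmas~\ref{lem:start} and \ref{lem:disc}(i) and Pinsker's inequality, the error is at most
\[
2r_0D+\tfrac12\sqrt{hd(1+H)}\le\eps .
\]
As $r_N\ge1$, we have $h\log(1+1/r_0)\le h(1+H)\le1$. Also $\log(1+1/r_0)\le\log(D/\eps)+2$. The claim follows from \eqref{eq:count}.\qed

\subsection{Proof of Theorem~\ref{th:tv}(b): failure below the threshold}

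Let $J=\lceil K/\sigma^2\rceil+5$, and let $n\ge1$ be an integer to be chosen. We use the family of Section~\ref{sec:info} with $J$ consecutive blocks of coordinates, block $j$ having size $nj^2$. Set $v_1=2e^J$ and, for $i$ in block $j$,
\[
v_{i+1}=e^{-1/(nj^2)}v_i,\qquad\rho_i=j^2 .
\]
Then $d_0\le nJ^3$ and $\lambda_{d_0+1}=2-u\ge1$. Since $c_i=1-e^{-1/(nj^2)}$ in block $j$,
\[
L:=\sum_ic_i\ge J-1,\qquad\sum_i\frac{c_i}{\rho_i}\le2,\qquad\sum_ic_i^2\le\frac2n,\qquad\max_ic_i\le\frac1n .
\]
Let $E_\theta=\{z:\sum_ic_i(z_i-\theta_i)^2/v_i\le L+1\}$. By \eqref{eq:lm}, the smoothed target gives $E_\theta$ probability at least $1-e^{-n/32}$. By \eqref{eq:budget},
\[
\sum_ic_i(2-1/\rho_i-I_i)\ge2L-2-K/\sigma^2\ge L+2 .
\]
Lemma~\ref{lem:info} with $q=x=1$ thus gives $\Prob(Z\in E_\theta)\le e^{-n/32}$. The total variation error, averaged over the prior, is therefore at least $1-2e^{-n/32}$.

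It remains to check the moment bound. In block $j$, we have $v_i\le2e^{J+1-j}$. Hence $\sum_i(1+\rho_i)v_i\le Cne^J$, $\sum_i(\rho_iv_i)^2\le Cne^{2J}$ and $\max_i\rho_iv_i\le Ce^J$. By \eqref{eq:lm}, there is a universal $C_0\ge1$ such that $\|\theta\|^2+\sum_i\lambda_i\le C_0ne^J$ with probability at least $1-e^{-n}$. Choose
\[
n=\Big\lfloor\frac{De^{-K/\sigma^2}}{C_0e^6}\wedge\frac d{\log^3D}\Big\rfloor .
\]
If $n\ge1$, then $C_0ne^J\le D$, so $J\le\log D$ and $d_0\le d$. Thus $P_\theta\in\mathcal P_d$ with probability at least $1-e^{-n}$, and $\mathcal R_{\TV}(K)\ge1-3e^{-n/32}$. This inequality is trivial if $n=0$, and it implies the claim.\qed

\subsection{Proof of Theorem~\ref{th:tv}(c): a rare component}

Put $\ell=\log(D/\eps)$ and consider a sampler with error at most $\eps$ on $\mathcal P_d$. We may assume that $\ell$ exceeds a large universal constant and that $K\le\sigma^2\ell$. We may also assume that $\eps\le\ell^{-34}$. Otherwise $\log D\ge\ell-34\log\ell$, and (b) gives $K\ge\sigma^2(\log D-C)$.

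\paragraph{Step 1: the targets.} Set
\[
n=\lceil\ell^{15}\rceil,\quad J=\lfloor\ell-101\log\ell\rfloor,\quad d_0=nJ,\quad A=\ell^3,\quad\tau=n^{-2},\quad p=\eps\ell^3/\tau\le1/2 .
\]
Let $\lambda_i=\ell e^{J-(i-1)/n}$ for $1\le i\le d_0+1$, and $\lambda_0=n^4\lambda_1$. We use the coordinates $0,\dots,d_0$, all others being zero, and write $z_j=x_j/\sqrt{\lambda_j}$. Let $Q$ be the law under which the $z_j$ are independent, with $z_0\sim\N(A,1)$ and $z_i\sim\N(0,1)$ for $i\ge1$.

Let $\phi$ be the projection of $\R$ onto $[-\ell,\ell]$. Let $\chi$ equal $0$ on $(-\infty,A/4]$, equal $1$ on $[A/2,\infty)$, and be affine in between. For $1\le i\le d_0$, define
\[
T_i(x)=\chi(z_0)\phi(z_i),\qquad P^{(0)}=(1-p)\,\mathrm{Dirac}_0+pQ,\qquad P^{(i)}=P^{(0)}+p\tau\,T_iQ .
\]
These are probability measures, since $\phi$ is odd and $\tau\ell\le1$. Their second moments are at most $2p\{\lambda_0(A^2+1)+(n+1)\lambda_1\}\le C\eps\ell^{100}e^J\le D$. As $d_0+1\le\ell^{17}$, they belong to $\mathcal P_d$.

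\paragraph{Step 2: the information in one query.} Fix $(r,y)$. Let $m^{(i)}$ be the function \eqref{eq:m} for $P^{(i)}$, and let $G$ be the matrix with rows $\tau^{-1}\sqrt{r(1+r)}\,(m^{(i)}-m^{(0)})(r,y)$, $1\le i\le d_0$. We claim that, uniformly in $(r,y)$,
\begin{equation}\label{eq:G}
\|G\|_F^2\le n(1+C/\ell),\qquad\|G\|^2\le Cn/\ell^3 .
\end{equation}
For the prior $Q$, given $Y_r=y$, the $z_j$ are independent $\N(\mu_j,1/(1+\lambda_jr))$, where
\[
\mu_j=\frac{A\mathbf 1_{j=0}+\sqrt{\lambda_j}\,y_j}{1+\lambda_jr}.
\]
Let $\bar\chi$ and $\bar\phi_i$ be the corresponding means of $\chi(z_0)$ and $\phi(z_i)$. Set $b=\int e^{y^{\mathsf T}x-r\|x\|^2/2}Q(\mathrm dx)$ and $w=pb/(1-p+pb)$. By \eqref{eq:m}, $m^{(i)}-m^{(0)}=\nabla\log(1+\tau w\bar\chi\bar\phi_i)$. Up to row factors $(1+\tau w\bar\chi\bar\phi_i)^{-1}\le1+C/\ell$, the matrix $G$ is thus $G_1+G_2+G_3$, whose $i$th rows are $\sqrt{r(1+r)}$ times
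\[
w\bar\chi\,\nabla\bar\phi_i,\qquad w\bar\phi_i\,\nabla\bar\chi,\qquad\bar\chi\bar\phi_i\,w(1-w)\,\nabla\log b,
\]
respectively.

The function $\bar\phi_i$ depends only on $y_i$ and is $1$-Lipschitz in $\mu_i$. Hence $\|G_1\|\le1$ by \eqref{eq:local}, and $\|G_1\|_F^2\le(1-e^{-1/n})^{-1}\le n+1$ by \eqref{eq:identity}. Similarly, $\bar\chi$ is $(4/A)$-Lipschitz in $\mu_0$, so $\|G_2\|_F^2\le16d_0\ell^2/A^2\le16n/\ell^3$.

The matrix $G_3$ comes from the competition between the two components. Put
\[
R=\sum_{j=0}^{d_0}(1+\lambda_jr)\mu_j^2,\qquad R_0=A^2+2\log(1/p)+\sum_{j=0}^{d_0}\log(1+\lambda_jr).
\]
Gaussian integration gives $2\log(pb)=R-R_0$ and $\partial_j\log b=\sqrt{\lambda_j}\,\mu_j$. Moreover, $1-w\le1\wedge(pb)^{-1}$, and $|\bar\phi_i|\le|\mu_i|$ because $\phi$ is odd. Therefore
\[
\|G_3\|_F^2\le(1+r)\,\bar\chi^2R^2e^{-(R-R_0)_+}\le(1+r)\,\bar\chi^2R_0^2 .
\]
We distinguish two cases.
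\begin{itemize}
\item If $\lambda_0r\le n^3$, then $r\le1$ and $\sum_{i\ge1}\lambda_ir\le2$. Since $\log(1/p)\le\ell$, we get $R_0\le2A^2$ and $\|G_3\|_F^2\le8A^4\le8n/\ell^3$.
\item Otherwise, let $\nu=1+\lambda_0r>n^3$. Then $1+r\le\nu$ and $R_0\le A^2+2\ell+(d_0+1)\log\nu\le\nu/2$. If $|\mu_0|\ge1$, then $R\ge\nu\ge2R_0$ and $\|G_3\|_F^2\le R^3e^{-R/2}\le1$. If $|\mu_0|<1$, the Gaussian tail bound gives $\bar\chi\le e^{-\nu/2}$, so $\|G_3\|_F^2\le\nu^3e^{-\nu}\le1$.
\end{itemize}
Thus $\|G_2+G_3\|_F^2\le Cn/\ell^3$, and \eqref{eq:G} follows from the triangle inequality.

\paragraph{Step 3: the likelihood ratios.} Run the sampler on $P^{(0)}$, and write $\E_0$ for the expectation. Let $G^{(k)}$ and $\zeta_k$ be the matrix and the noise of the $k$th query, and set
\[
M=\sigma^{-1}\sum_kG^{(k)}\zeta_k,\qquad V=\sigma^{-2}\sum_kG^{(k)}(G^{(k)})^{\mathsf T}.
\]
The likelihood ratio of a run on $P^{(i)}$ is $\Lambda_i=\exp(\tau M_i-\tau^2V_{ii}/2)$. By \eqref{eq:G}, $\tr V\le n(K/\sigma^2+C)$ and $\|V\|\le Cn/\ell^2$ on every run.

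Since $G^{(k)}$ is determined by the past, $\E_0\exp(a^{\mathsf T}M-a^{\mathsf T}Va/2)=1$ for every vector $a$. Integrating over $a\sim\N(0,\omega\I)$ and using $\det(\I+\omega V)\le e^{\omega\tr V}$, we obtain
\[
\E_0\exp\Big\{\frac{\omega\|M\|^2}{2(1+\omega\|V\|)}-\frac{\omega\tr V}2\Big\}\le1 .
\]
Take $\omega=\ell/n$. By Markov's inequality, for a suitable $C$, the event $\Omega=\{\|M\|^2\le n(K/\sigma^2+C)\}$ has probability at least $1-e^{-10\ell}$. On $\Omega$, we have $|\Lambda_i-1-\tau M_i|\le C\tau^2n\ell\le\tau/\ell^2$. Finally, $\E_0\Lambda_i^2\le e^{C\tau^2n}\le2$, so $\E_0[|\Lambda_i-1|\mathbf 1_{\Omega^c}]\le e^{-5\ell}$.

\paragraph{Step 4: testing the output.} Let $H(x)=\mathbf 1\{z_0>A/4\}$, so that $|T_i|\le\ell H$. Smoothing adds to each $z_j$ an independent Gaussian variable of variance $u/\lambda_j\le1/\ell$. The smoothed Dirac mass gives $\{H=1\}$ probability at most $e^{-\lambda_0/2}\le\eps$. The accuracy of the sampler on $P^{(0)}$ and the inequality $\eps\ell^2\le p/\ell$ therefore yield
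\begin{equation}\label{eq:mom}
\E_0H(Z)\le p(1+C/\ell),\qquad\E_0T_i(Z)^2\le p(1+C/\ell).
\end{equation}
The means of $T_i$ under the smoothed versions of $P^{(i)}$ and $P^{(0)}$ differ by
\[
p\tau\,\E_{X\sim Q}\big[T_i(X)\,T_i(X+\sqrt u\,\xi)\big]\ge p\tau(1-C/\ell).
\]
Indeed, the expectation would equal one if $\chi$ were replaced by $1$ and $\phi$ by the identity, and these replacements only affect Gaussian tails beyond $\ell$. Passing to the outputs of the sampler costs at most $4\ell\eps\le p\tau/\ell$. Hence $\E_0[T_i(Z)(\Lambda_i-1)]\ge p\tau(1-C/\ell)$. By Step~3, \eqref{eq:mom} and $p\tau\ge e^{-\ell}$, this gives
\[
\E_0[T_i(Z)M_i\mathbf 1_\Omega]\ge p(1-C/\ell).
\]
We sum over $i$, and use $2T_iM_i\le T_i^2+HM_i^2$ together with \eqref{eq:mom}:
\[
2pnJ(1-C/\ell)\le p(1+C/\ell)\{nJ+n(K/\sigma^2+C)\}.
\]
Since $J\le\ell$, it follows that $K/\sigma^2\ge J-C$.\qed

\subsection{Proof of Theorem~\ref{th:w}: Wasserstein distance}

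\paragraph{Claim (a).} Take $r_0=\eps^4/D$, $r_N=\eps^{-2}$, and the least $N$ for which $h\le\eps$. The budget then follows from \eqref{eq:count}. Let $\Pi$ be the projection onto the centered ball of radius $R=\sqrt D/\eps$, and let $(\bar Z_k)$ follow \eqref{eq:ddpm} from the law of $Y_{r_0}$. By Lemma~\ref{lem:start} and a maximal coupling,
\[
\W\big(\Pi(Z_N/r_N),\Pi(\bar Z_N/r_N)\big)\le2R\sqrt{2r_0D}=2\sqrt2\,\eps\sqrt D .
\]
By Lemma~\ref{lem:disc}(ii), $\W(\Pi(\bar Z_N/r_N),\Pi X)\le(e^B+1)\eps\sqrt D$. Since $\|x-\Pi x\|\le\|x\|^2/(4R)$, we also have $\W(\Pi X,X)\le\sqrt B\,\eps\sqrt D/4$. The three bounds add up to at most $6e^B\eps\sqrt D$.

\paragraph{Claim (b), upper bound.} Keep these parameters, let $P^*\in\mathcal G$, and work in an eigenbasis of its covariance. By \eqref{eq:gauss}, the coordinates of $Z_0/r_0$ are independent and Gaussian, with means $\theta_i/(1+\lambda_ir_0)$ and variances in $[1/r_0,1/r_0+\lambda_i]$. Those of $Y_{r_0}/r_0$ have means $\theta_i$ and variances $1/r_0+\lambda_i$. As $\lambda_ir_0\le\eps^4$,
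\[
\W^2(Z_0,Y_{r_0})/r_0^2\le\sum_i\{\theta_i^2(\lambda_ir_0)^2+\lambda_i^2r_0\}\le\eps^4D .
\]
By Lemma~\ref{lem:disc}(ii), the unprojected output $Z$ satisfies $\W(Z,P^*)\le C\eps\sqrt D$.

Now fix $0<\varkappa<\sqrt\kappa$. Multiply every parameter $\tau$ in Algorithm~\ref{alg} by $\varkappa^2$, and divide $Y'$ by $\varkappa$. In \eqref{eq:count}, $\sigma^2$ becomes $\varkappa^2\sigma^2$. Since $\sigma\to\infty$, the budget $K$ is respected for small fixed $\eps$ and large $D$. All the Gaussian inputs have been divided by $\varkappa$, and the output is affine in them. The new output thus has the law of $Z'=\E Z+(Z-\E Z)/\varkappa$. We return $2\varkappa Z'/(1+\varkappa)$, which satisfies
\[
\frac{2\varkappa}{1+\varkappa}Z'-Z=\frac{1-\varkappa}{1+\varkappa}\{(Z-\E Z)-\E Z\}.
\]
The vector in braces has second moment $\E\|Z\|^2\le(1+C\eps)^2D$. It remains to let $D\to\infty$, then $\eps\to0$, then $\varkappa\uparrow\sqrt\kappa$.

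\paragraph{Claim (b), lower bound.} Fix $\rho>0$ and $\eta\in(0,1)$. In Section~\ref{sec:info}, take
\[
d_0=\Big\lfloor\frac{(1-\eta)D}{(1+\rho)\log D}\Big\rfloor,\qquad\lambda_i=\frac{d_0+1}i,\qquad\rho_i=\rho .
\]
Then $c_i=1/(i+1)\le\lambda_i/(d_0+1)$, $\sum_ic_i^2\le1$ and $\sum_ic_i\sim\log D$. Moreover,
\[
S:=\sum_{i\le d_0}\lambda_i\sim(d_0+1)\sum_ic_i\sim\frac{(1-\eta)D}{1+\rho}.
\]
Since $\sum_i\lambda_i^2=o(S^2)$, Chebyshev's inequality gives $\|\theta\|^2/S\to\rho$ in probability. Thus $P_\theta\in\mathcal G$ with probability tending to one. For such $\theta$, couple $Z$ optimally with $X\sim P_\theta$; a measurable choice of coupling exists \cite[Corollary~5.22]{Vil09}. For other $\theta$, take them independent.

The vector $X-2\theta$ has independent $\N(0,(1+\rho)\lambda_i)$ coordinates, so $\|X-2\theta\|^2/S\to1+\rho$ in probability. Apply Lemma~\ref{lem:info} to $Z/2$, with $q=\kappa+1/\rho$ and $x=\sqrt{\log D}$. By \eqref{eq:budget}, $\|Z/2-\theta\|^2\ge(1-o(1))S/q$ with probability tending to one. For $\rho=\kappa^{-1/2}$, we conclude that, with probability tending to one, $P_\theta\in\mathcal G$ and
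\[
\|Z-X\|\ge\sqrt S\,\Big(\frac2{\sqrt q}-\sqrt{1+\rho}-o(1)\Big)=\sqrt{(1-\eta)D}\,\Big(\frac{1-\sqrt\kappa}{1+\sqrt\kappa}-o(1)\Big).
\]
Since $\sup_{\mathcal G}\W^2(Z,P^*)\ge\E[\|Z-X\|^2\mathbf 1\{P_\theta\in\mathcal G\}]$, letting $\eta\to0$ proves the claim.

\paragraph{Claim (c).} Use the same prior and coupling with $\rho=4/\eta$. By assumption, $\|Z-X\|/\sqrt D\to0$ in probability. Fix $a,b$ with $b-a>\eta$, and let $F$ be the event that fewer than $(b-a-\eta)\sigma^2\log D$ queries satisfy $e^{2t}\in[D^a,D^b]$. Set $\mathcal A=\{i:D^{a+\eta/4}\le\lambda_i\le D^{b-\eta/4}\}$. Then $\sum_{\mathcal A}c_i\sim(b-a-\eta/2)\log D$, and $S_{\mathcal A}=\sum_{\mathcal A}\lambda_i\sim(d_0+1)\sum_{\mathcal A}c_i$ is of order $D$.

By \eqref{eq:local}, the queries outside the window contribute at most $K\sigma^{-2}D^{-\eta/4}=o(1)$ to each $I_i$ with $i\in\mathcal A$. Each query inside contributes at most $\sigma^{-2}$ to $\sum_ic_iI_i$. On $F$, we therefore have
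\[
\sum_{\mathcal A}c_iI_i\le(1-\eta/2+o(1))\sum_{\mathcal A}c_i .
\]
Lemma~\ref{lem:info} with $q=1-\eta/4$ shows that $\sum_{\mathcal A}(Z_i-\theta_i)^2\ge(1/q-o(1))S_{\mathcal A}$ on $F$, outside an event of vanishing probability. On the other hand, $\sum_{\mathcal A}(X_i-\theta_i)^2/S_{\mathcal A}\to1$ in probability. Since $q<1$, this forces $\Prob(F)\to0$.

The prior does not depend on $(a,b)$. Applying the above with $\eta/3$ in place of $\eta$ to the intervals of a grid of mesh $\eta/3$ covers all $(a,b)$ at once. Averaging over the prior provides the required targets.\qed

\subsection{Proof of Theorem~\ref{th:shape}: non-Gaussian noise}

\paragraph{Claim (a).} Fix $\eta'>0$. For $g\in C_c^\infty(\R)$, we have $\E g'(\zeta_1)=-\E[(gf'/f)(\zeta_1)]$. Approximating $-f'/f$ in $L^2(f)$, we find $g$ such that $v:=\Var g(\zeta_1)/(\E g'(\zeta_1))^2<(1+\eta')/\Fi$. Given scalar observations $a_j=a+\sigma\zeta_j$, $j\le n$, with average $\bar a$, define
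\[
\widehat a=\bar a+\frac{\sigma}{\E g'(\zeta_1)}\Big\{\frac1n\sum_{j=1}^ng\Big(\frac{a_j-\bar a}\sigma\Big)-\E g(\zeta_1)\Big\}.
\]
The law of $(\widehat a-a)/\sigma$ depends neither on $a$ nor on $\sigma$. By Taylor's formula, this variable equals $n^{-1}\sum_j\{g(\zeta_j)-\E g(\zeta_1)\}/\E g'(\zeta_1)+o_{\Prob}(n^{-1/2})$.

Take $n=\lceil(1+\eta')\tau\sigma^2/\Fi\rceil$. As $\sigma\to\infty$, $\widehat a-a$ converges in law to a centered Gaussian variable with variance $v\Fi/((1+\eta')\tau)<1/\tau$. Add an independent Gaussian variable that brings this variance to $1/\tau$. The densities then converge pointwise, so the laws converge to $\N(0,1/\tau)$ in total variation.

Applied to each coordinate of the answers \eqref{eq:oracle}, this procedure simulates $\widehat m(r,y;\tau)$ with an error that tends to zero, uniformly in the query and the target. Run Algorithm~\ref{alg} with the parameters of Theorem~\ref{th:tv}(a) for accuracy $\eps/2$. The number of calls to $\widehat m$ does not depend on $\sigma$, and their parameters $\tau$ sum to at most $\log(2D/\eps)+4$. Letting $\sigma\to\infty$ and then $\eta'\to0$ proves the claim.

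\paragraph{Claim (b).} Let $n=\lceil\log^2D\rceil$, $J=\lfloor(1-\eta/2)\log D\rfloor$, $d_0=nJ$, $v_i=2e^{J-(i-1)/n}$ and $\rho_i=\rho=\log D$. Since $(1+\rho)\sum_iv_i=o(D)$, we have $P_\theta\in\mathcal P_D$ with probability tending to one.

Set $\vartheta_i=\theta_i/\sqrt{v_i}$. By \eqref{eq:oracle2} and \eqref{eq:gauss}, coordinate $i$ of the $k$th answer is a known affine function of $a_{ki}=b_{ki}\vartheta_i+\zeta_{ki}$. Here $b_{ki}$ is determined by the past, $\sum_kb_{ki}^2=I_i$, and $b_{ki}^2\le2/\sigma^2$ by \eqref{eq:local}. Condition on the internal randomness of the sampler and on the noise in the unused coordinates. The density of $(\vartheta,a)$ is then proportional to $\prod_i\{e^{-\vartheta_i^2/(2\rho)}\prod_kf(a_{ki}-b_{ki}\vartheta_i)\}$. Its logarithmic derivative in $\vartheta_i$ is $-U_i$, where
\[
U_i=\vartheta_i/\rho+\sum_kb_{ki}\,(f'/f)(\zeta_{ki}).
\]

Each $U_i$ is the terminal value of a martingale, and so is $\Gamma_i=U_i^2-1/\rho-\Fi I_i$. Given the past, the increments for different $i$ are independent and centered, so the $\Gamma_i$ are orthogonal. Summing the second moments of the increments gives $\E\Gamma_i^2\le C_f(1+K/\sigma^2)^2$, where $C_f$ depends only on $f$. Thus $d_0^{-1}\sum_i\Gamma_i\to0$ in $L^2$. By \eqref{eq:budget} with $c_i=1-e^{-1/n}$, we obtain
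\begin{equation}\label{eq:U}
\E\big(\|U\|^2/d_0-\kappa\big)_+\to0,\qquad\text{where }\kappa=\frac{1-\eta}{1-\eta/2}<1 .
\end{equation}

Let $e_i=Z_i/\sqrt{v_i}-\vartheta_i$ and $S=\|e\|^2/d_0$. Choose $1<s_0<s_1<1/\kappa$ and a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,s_0]$ and to $0$ on $[s_1,\infty)$. For fixed answers, $e_i\chi(S)$ is smooth and compactly supported in $\vartheta$. Integrating by parts in $\vartheta_i$ and summing over $i$ gives
\[
\E[d_0\chi(S)+2S\chi'(S)]=-\E[\chi(S)\,e^{\mathsf T}U].
\]
By the Cauchy--Schwarz inequality and \eqref{eq:U}, $\E\chi(S)\le\sqrt{s_1\kappa}\;\E\chi(S)+o(1)$. Hence $\Prob(S\le s_0)\to0$. For a draw from the smoothed target, the $e_i$ are independent $\N(0,1)$, and the same event has probability tending to one.\qed

\section{Proofs of the lemmas}\label{app:lem}

\subsection{Proof of Lemma~\ref{lem:info}: the posterior of the mean}

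Condition on the internal randomness of the sampler and on all the answers. This fixes $Z$, the queries and the $I_i$. By \eqref{eq:oracle2} and \eqref{eq:gauss}, the likelihood is a product over $i$ of Gaussian functions of $\theta_i$. The variables $\theta_i/\sqrt{v_i}$ are therefore conditionally independent and Gaussian, with precisions $q_i=1/\rho_i+I_i$.

If $g\sim\N(0,1)$, then $(g+b)^2$ stochastically dominates $g^2$ for every $b$. Moreover, $1/q_i\ge(2q-q_i)_+/q^2$. Conditionally, the sum $\sum_{\mathcal A}c_i(Z_i-\theta_i)^2/v_i$ thus dominates $\sum_{\mathcal A}a_ig_i^2$, where $a_i=c_i(2q-q_i)_+/q^2\le2c_i/q$. Since $\sum_{\mathcal A}a_i\ge q^{-2}\sum_{\mathcal A}c_i(2q-q_i)$, the claim follows from the second inequality in \eqref{eq:lm}.\qed

\subsection{Proof of Lemma~\ref{lem:start}: the initial step}

Let $U=\sqrt{r_0}X$ and $\eta=\E\|U\|^2\le r_0D$. Let $\pi$ be the density of $U+\xi$, let $\mu(x)=\E[U\mid U+\xi=x]$, and let $\gamma_a$ be the density of $\N(a,\I_D)$. The densities of $Y_{r_0}/\sqrt{r_0}$ and $Z_0/\sqrt{r_0}$ are $\pi=\E\gamma_U$ and $\int\gamma_{\mu(x)}\gamma_0(x)\rd x$.

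Taylor's formula in $L^1$ gives $\|\gamma_a-\gamma_0\|_1\le2\wedge\|a\|$ and $\|\gamma_a-\gamma_0+a^{\mathsf T}\nabla\gamma_0\|_1\le\|a\|^2/2$, because $\E|g^2-1|\le1$ for $g\sim\N(0,1)$. The vectors $U$ and $\mu(U+\xi)$ have the same mean, and their second moments are at most $\eta$. Hence $\|\pi-\int\gamma_{\mu(x)}\pi(x)\rd x\|_1\le\eta$.

Next, $\mathsf H^2:=\int(\sqrt\pi-\sqrt{\gamma_0})^2\le\KL(\pi\|\gamma_0)\le\eta/2$ by convexity. From $|\pi-\gamma_0|\le(\sqrt\pi-\sqrt{\gamma_0})^2+2\sqrt\pi\,|\sqrt\pi-\sqrt{\gamma_0}|$, we get
\[
\Big\|\int\gamma_{\mu(x)}(\pi-\gamma_0)(x)\rd x\Big\|_1\le\int(2\wedge\|\mu\|)\,|\pi-\gamma_0|\le2\mathsf H^2+2\mathsf H\sqrt\eta\le(1+\sqrt2)\,\eta .
\]
The total variation distance is thus at most $(2+\sqrt2)\eta/2\le2\eta$.\qed

\subsection{Proof of Lemma~\ref{lem:disc}: the discretization error}

We use the innovation representation; see, e.g., \cite{EM22}. In the filtration of $Y$, the process $M_r=m(r,Y_r)$ is the martingale of conditional means of $X$, and $\mathrm dY_r=M_r\rd r+\mathrm dW_r$ for a Brownian motion $W$. Put $\mathsf e_k=\E\|X-M_{r_k}\|^2\le D$. For $r\in[r_k,r_{k+1}]$, we have $\E\|M_r-M_{r_k}\|^2\le\mathsf e_k-\mathsf e_{k+1}$.

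(i) Projecting $Y_r/r$ onto the subspace that supports $P^*$ shows that $\mathsf e_k\le d/r_k$. Girsanov's theorem and summation by parts give
\[
\KL(Y_{r_N}\|\bar Z_N)\le\frac h2\sum_{k<N}r_k(\mathsf e_k-\mathsf e_{k+1})\le\frac h2\Big\{r_0\mathsf e_0+\sum_{k=1}^{N-1}(r_k-r_{k-1})\mathsf e_k\Big\}\le\frac{hd}2\Big(1+\frac{Nh}{1+h}\Big).
\]
Finally, $Nh/(1+h)\le N\log(1+h)=\log(r_N/r_0)$.

(ii) Couple $\bar Z_0$ optimally with $Y_{r_0}$, and drive \eqref{eq:ddpm} by the increments of $W$. The difference $\Delta_k=Y_{r_k}-\bar Z_k$ satisfies
\[
\Delta_{k+1}=\Delta_k+hr_k\{m(r_k,Y_{r_k})-m(r_k,\bar Z_k)\}+\int_{r_k}^{r_{k+1}}(M_r-M_{r_k})\rd r .
\]
The integral is centered given the past, and its second moment is at most $h^2r_k^2(\mathsf e_k-\mathsf e_{k+1})$. The Jacobian of $m(r,\cdot)$ is the conditional covariance in Assumption~\ref{ass}. With $r_{-1}=r_0/(1+h)$, the map $y\mapsto y+hr_km(r_k,y)$ is therefore Lipschitz with constant
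\[
1+h+hr_k\psi(r_k)\le(1+h)\,e^{(r_k-r_{k-1})\psi(r_k)} .
\]
For $x_k^2=\E\|\Delta_k\|^2/r_k^2$, we obtain
\[
x_{k+1}^2\le e^{2(r_k-r_{k-1})\psi(r_k)}x_k^2+h^2(\mathsf e_k-\mathsf e_{k+1}).
\]
As $\psi$ is nonincreasing, $\sum_k(r_k-r_{k-1})\psi(r_k)\le B$, and so $x_N\le e^B(x_0+h\sqrt D)$. The claim follows because $\E\|Y_{r_N}/r_N-X\|^2=D/r_N$.\qed

\end{document}
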